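# Risk Preferences of Learning Algorithms on Large Menus

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ε-Greedy algorithm is known to favor a safe action over risky actions with the same expected payoff, which has raised the concern that recommendation systems suppress noisy content. This note shows that the preference reverses when the number of actions $K$ is large relative to $1/\varepsilon$. For small $\varepsilon$ and large $\varepsilon K$, actions of equal expectation are chosen *in proportion to their standard deviations*. We give a formula for the allocation under arbitrary expectations, in which safe actions must pay a premium to be used. We also describe the transition: as $\varepsilon K$ goes from zero to infinity, the share of a safe action falls from one to zero, with an explicit limit law in between. A one-time credit to every action restores risk-neutrality on small and large menus.

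## 1 Introduction

A platform that recommends songs or sellers chooses among thousands of alternatives, and it learns about each only by trying it. Haupt and Narayanan (2022) show that learning of this kind creates risk preferences. On a fixed menu and with vanishing exploration, ε-Greedy ends up choosing a deterministic action over symmetric gambles of the same expectation. They argue that this can homogenize the content of a platform. Since catalogs are large, it is natural to ask whether the algorithm's attitude to risk depends on the size of its menu.

We show that the size of the menu determines the sign of the bias. Suppose that one action pays $0$, that each of $K-1$ others pays $\pm1$ with equal probability, and that the algorithm explores at a small constant rate $\varepsilon$. In the limit we study, the expected share of the safe action is 72% if $\varepsilon K=0.1$, 32% if $\varepsilon K=1$, and 0.7% if $\varepsilon K=10$. This is more than crowding out. If half of the actions pay $\pm1$, the other half pay $\pm3$, and $\varepsilon K$ is large, the riskier half receives three quarters of all choices.

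Large values of $\varepsilon K$ are ordinary: one percent exploration on ten thousand comparable items gives $\varepsilon K=100$. In this regime the bias works against consistent producers, and adding noise to a line of products raises its exposure. Attention is still concentrated, but on a few lucky items.

Our first result gives the allocation on large menus. If each action has been explored about $n$ times, then actions with expectation $\mu$ and standard deviation $\sigma>0$ are chosen on average about
$$\sqrt{\frac{2n}{\pi}}\;\frac{\sigma}{\lambda-\mu}$$
times, where $\lambda$ is common to all actions and is determined by the number of rounds. Our second result identifies the law of the safe share at the transition. Our third result gives a correction that requires no knowledge of individual variances.

### Related literature

The closest work is Haupt and Narayanan (2022), which they apply to recommendation markets in Haupt and Narayanan (2026). The undersampling of unlucky actions behind their theorem is known as the hot stove effect (March, 1996; Denrell and March, 2001).

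An opposite force is also known: the largest of many estimates tends to be a noisy one (compare Smith and Winkler, 2006). Hills, Noguchi and Gibbert (2013) and Noguchi and Hills (2014) find that larger choice sets amplify risk taking by people who sample before they choose. The qualitative idea that large menus can favor risk is therefore not ours. In ε-Greedy both forces operate at once. To our knowledge, the threshold between them, the resulting allocation and the law at the transition are new.

Greedy algorithms with many actions are studied by Bayati et al. (2020), who bound regret, and by Li, Fan and Hong (2023), who study the selection of a best action with a budget proportional to $K$. Like them, we view sample sizes as first-passage times. Here, continued exploration keeps reviving abandoned actions, and the barrier approaches the expected payoff. For the Upper Confidence Bound algorithm, Kalvit and Zeevi (2021) show that tied actions receive equal shares, and Han, Khamaru and Zhang (2024) describe the allocation by a fixed-point equation. For ε-Greedy with two tied actions, choice probabilities do not concentrate (Zhang, Janson and Murphy, 2020). We show that on large menus its allocation across groups of actions does concentrate.

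### Outline

Section 2 sets up the model. Section 3 proves the reversal, and Section 4 describes the transition. Section 5 gives the correction. The appendix proves the supporting lemmas.

## 2 Model

A decision maker chooses from a set $A$ of $K$ actions for $T$ rounds. The actions are divided into *types* $A_0,A_1,\dots,A_G$. An action $a\in A_g$ pays $\mu_a=\mu_g$ plus independent noise from a centered distribution $F_g$ with standard deviation $\sigma_a=\sigma_g$. Type $0$ is *safe*, $\sigma_0=0$. Types $1,\dots,G$ are *risky*, $\sigma_g>0$.

**Definition 1 (ε-Greedy).** Every action is sampled once before round 1. Let $N_a(t)$ and $\hat\mu_a(t)$ be the number and the average of the payoffs observed from $a$ by the end of round $t$. With probability $\varepsilon_t$, round $t$ *explores* a uniformly random action. Otherwise it *exploits* a uniformly random maximizer of $\hat\mu_a(t-1)$.

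We measure preferences by the *shares* $N_g(T)/T$, where $N_g=\sum_{a\in A_g}N_a$.

**Definition 2 (Effective menu size).** The exploration per action and the *effective menu size* are
$$n=\frac1K\sum_{t=1}^T\varepsilon_t,\qquad \theta=\frac KT\sum_{t=1}^T\varepsilon_t .$$
For a constant rate, $\theta=\varepsilon K$.

Limits are taken along sequences of problems. The number $G\ge1$ and the distributions $F_g$ are fixed, while $K$, $T$, the expectations and the exploration rates may vary. For risky types, $|A_g|/K\to f_g>0$. The set $A_0$ may be empty, a single action, or a large group. We maintain the following assumption.

**Assumption 1.** The rates $\varepsilon_t$ are non-increasing in $t$, $n\to\infty$, and $\sum_t\varepsilon_t^2=o(\sum_t\varepsilon_t)$. Either the $F_g$ have bounded support, or they are sub-Gaussian and $\log(T/K)=o(n)$.

Thus each action is explored many times, mostly while the exploration rate is small. By Cauchy–Schwarz, $(Kn)^2\le T\sum_t\varepsilon_t^2$, so $Kn=o(T)$. Exploration and initial samples therefore contribute nothing to limiting shares.

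## 3 Risk affinity of ε-Greedy

We first determine the allocation on large menus.

**Theorem 1.** *Suppose $\theta\to\infty$. Let $\lambda$ be the smallest number such that*
$$\lambda\ge\max_{a\in A}\mu_a\qquad\text{and}\qquad\sqrt{\frac{2n}{\pi}}\sum_{a\notin A_0}\frac{\sigma_a}{\lambda-\mu_a}\le T,$$
*where $1/0=\infty$. Then, for every risky type $g$,*
$$N_g(T)=|A_g|\sqrt{\frac{2n}{\pi}}\;\frac{\sigma_g}{\lambda-\mu_g}+o_{\mathbb P}(T).$$
*In particular, if all expectations are equal, the safe share vanishes and*
$$\frac{N_g(T)}{T}\xrightarrow{\ \mathbb P\ }\frac{f_g\sigma_g}{\sum_{h=1}^G f_h\sigma_h}.$$

The theorem needs neither symmetry nor continuity of the noise, and it places no restriction on expectations. Its conditions cover common schedules. For bounded payoffs and $\varepsilon_t=\min\{1,(K/t)^{1/3}\}$, they hold whenever $K\ll T\ll K^4$.

With a constant rate, the reversal is permanent. Fix bounded noise distributions, the proportions of the types, equal expectations and $\delta>0$. Since the theorem holds along every sequence, there is $c>0$ with the following property. If $\varepsilon\le c$ and $\varepsilon K\ge1/c$, expected shares are within $\delta$ of the stated limits at *every* horizon $T\ge K/(c\varepsilon)$.

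For intuition, let all expectations be zero. Whenever exploration lifts an action's total payoff appreciably above zero, exploitation tends to sample it until the gain is lost. Losses are left standing. This is the hot stove effect, and it leaves a typical action with a deficit that averages $\sigma\sqrt{2n/\pi}$. But the total payoff of a type is a martingale, and when $\theta$ is large its fluctuations are too small to account for these deficits. A few lucky actions *of the same type* must hold the offsetting gains. The algorithm abandons such an action only once its average has fallen to the prevailing level $\lambda$, which takes $1/\lambda$ samples per unit of gain. Types with larger deficits are therefore chosen more often.

To make this precise, we separate the two sources of samples. Draw in advance the *exploration data*: which rounds explore, which actions they select, and the noise in those rounds and in the initial samples. Let $U_a(t)$ be the sum of this noise for action $a$ through round $t$, and set
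$$M_a(t)=\max_{0\le u\le t}U_a(u),\qquad U_a^*=\max_{0\le u\le T}|U_a(u)|.$$
Let $V_a(k)$ be the sum of the noise in the first $k$ exploitations of $a$. The random walks $V_a$ are independent of each other and of the exploration data. Let $m_a(t)$ count the exploitations of $a$, and put $m_g=\sum_{a\in A_g}m_a$. Then
$$N_a(t)\big(\hat\mu_a(t)-\mu_a\big)=U_a(t)+V_a(m_a(t)).\tag{1}$$
We also write
$$L(t)=\max_a\hat\mu_a(t),\qquad v(t)=\frac{1}{Kn}\sum_{u\le t}\varepsilon_u,\qquad \Lambda=K\sqrt{\frac{2n}{\pi}},\qquad\gamma=\frac\Lambda T.$$
The definitions and Assumption 1 give
$$\Lambda^2=\tfrac2\pi\,\theta T,\qquad \gamma\sqrt n\to0,\qquad v(t)\ge t/T.\tag{2}$$
As $\theta=o(K)$, we have $K\to\infty$ whenever $\liminf\theta>0$. All $O_{\mathbb P}$ and $o_{\mathbb P}$ terms below are uniform in times $s,t$ and thresholds $x$.

The proof rests on two bounds, proved in the appendix. The first limits how long the highest estimate can stay above a threshold.

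**Lemma 1.** *Let $K\to\infty$, let $g$ be risky, and let $x>\mu_g$ and $0\le s\le t\le T$. Suppose that $s=0$ or $L(s)\le x$, and that $L(u)\ge x$ for $s<u<t$. Then*
$$m_g(t)-m_g(s)\le K+\frac{\Lambda\,(f_g\sigma_g+o_{\mathbb P}(1))+O_{\mathbb P}(\sqrt T)}{x-\mu_g}.$$

The second gives the number of samples needed to bring it below the threshold.

**Lemma 2.** *Let $\theta\to\infty$. Let $g$ be risky, with $\mu_g\ge-c\gamma$ and $\max_a\mu_a\le c\gamma$ for a constant $c$. There is a random set $H_g\subseteq A_g$ of size $o_{\mathbb P}(K)$ such that, whenever $x>\mu_g$ and $L(t)\le x$,*
$$\sum_{a\in H_g}N_a(t)\ge\frac{\Lambda\,\big(f_g\sigma_g\sqrt{v(t)}-o_{\mathbb P}(1)\big)}{x-\mu_g}.$$

*Proof of Theorem 1.* Shift all payoffs so that the largest risky expectation is zero. It suffices to consider subsequences along which $\mu_g/\gamma\to d_g\in[-\infty,\infty]$ for every type. Set $d_0=-\infty$ if $A_0$ is empty. For $\ell>0$ let
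$$w_g(\ell)=\frac{f_g\sigma_g}{\ell-d_g},\qquad w(\ell)=\sum_{g\ge1}w_g(\ell),$$
and put $w_g(\infty)=0$. The function $w$ decreases continuously and strictly from $\infty$ to $0$. Let $w(\ell_1)=1$. Then $\lambda/\gamma\to\max\{\ell_1,d_0\}$, and we must show that $m_g(T)/T\to w_g(\max\{\ell_1,d_0\})$ in probability. By (2), $\sqrt T=o(\Lambda)$.

*Case 1: $d_0<\ell_1$.* Fix $\ell$ with $\max\{0,d_0\}<\ell<\ell_1$, and let $x=\ell\gamma$. Let $s\le T$ be the last time with $L(s)\le x$, or $0$ if there is none. If there is such a time, summing Lemma 2 over the risky types with finite $d_g$ gives
$$\frac{s+K}{T}\ge w(\ell)\sqrt{v(s)}-o_{\mathbb P}(1)\ge w(\ell)\frac sT-o_{\mathbb P}(1).$$
Since $w(\ell)>1$, it follows that $s=o_{\mathbb P}(T)$.

No safe action is exploited after round $s+1$, so $\sum_{g\ge1}m_g(T)/T\to1$. Lemma 1 gives $m_g(T)/T\le w_g(\ell)+o_{\mathbb P}(1)$. Letting $\ell\uparrow\ell_1$ yields the upper bounds $w_g(\ell_1)$. These sum to one, so each is attained.

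*Case 2: $d_0\ge\ell_1$.* Let $x=\mu_0$. Then $L\ge x$ at all times, and Lemma 1 with $s=0$ gives
$$m_g(T)/T\le w_g(d_0)+o_{\mathbb P}(1).\tag{3}$$
If $d_0=\infty$, we are done. Otherwise, let $t+1$ be the last round in which a safe action is exploited. Then $L(t)=x$. Lemma 2, (2) and $w(d_0)\le1$ give
$$m_0(T)\le 1+t+K-\sum_{g\ge1}N_g(t)\le(1-w(d_0))\,t+o_{\mathbb P}(T)\le(1-w(d_0))\,T+o_{\mathbb P}(T).$$
The final bound also holds if there is no such round. Hence the risky shares sum to at least $w(d_0)-o_{\mathbb P}(1)$, and each bound in (3) is attained. ∎

The theorem implies a negative risk premium. Let the risky actions have expectation zero, let the safe actions pay $\Delta>0$, and let $\bar\sigma=K^{-1}\sum_a\sigma_a$. The safe share is
$$\Big(1-\frac{\bar\sigma}{\Delta}\sqrt{\frac{2\theta}{\pi T}}\Big)^{+}+o_{\mathbb P}(1).$$
It vanishes unless the safe actions pay at least about $\bar\sigma\sqrt{2\theta/(\pi T)}$ more than the risky ones, even if they make up half of the menu.

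The benefit of risk accrues to few actions.

**Corollary 1.** *If $\theta\to\infty$ and all expectations are equal, a random set of $o_{\mathbb P}(K)$ actions has share $1-o_{\mathbb P}(1)$.*

*Proof.* In the notation above, fix $\ell>\ell_1$ and write $w=w(\ell)<1$. Let $s$ be the last time with $L(s)\le\ell\gamma$, or $0$ if there is none, and let $z=s/T$. Lemma 1 gives $1-z\le w+o_{\mathbb P}(1)$, so $z$ is bounded away from zero with high probability. Lemma 2 then gives $z\ge w\sqrt z-o_{\mathbb P}(1)$, whence $\sqrt z\ge w-o_{\mathbb P}(1)$. By Lemma 2 again, $\bigcup_gH_g$ has share at least $w^2-o_{\mathbb P}(1)$. Let $\ell\downarrow\ell_1$. ∎

## 4 From risk aversion to risk affinity

Next, we connect the two regimes. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $f=\sum_{g\ge1}f_g$.

**Theorem 2.** *Suppose that all expectations are equal and that there is a safe action.*

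*(a) If $\theta\to0$, the safe share $N_0(T)/T$ converges to one in probability.*

*(b) Suppose that $\varepsilon_t=\varepsilon$ is constant in $t$ and $\varepsilon K\to\theta_\infty\in(0,\infty)$. Let $\kappa=f\sqrt{2\theta_\infty/\pi}$. The safe share converges in distribution to the $[0,1]$-valued random variable $Z$ with moments*
$$\mathbb E[Z^p]=\frac{\int_0^\infty y^{2p-1}e^{-y^2/2}\,dy}{\int_0^\infty y^{2p-1}e^{\kappa y-y^2/2}\,dy},\qquad p>0.$$
*In particular, the expected safe share converges to*
$$\frac{\varphi(\kappa)}{\varphi(\kappa)+\kappa\,\Phi(\kappa)}.$$

Part (a) allows $K$ to be fixed, in which case it is a time-averaged version of the theorem of Haupt and Narayanan (2022). Together with Theorem 1, the result shows that for constant rates the safe share tends to one if and only if $\varepsilon K\to0$, and to zero if and only if $\varepsilon K\to\infty$. The law in between does not depend on the noise distributions, or even on their variances.

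The idea is to pool the risky actions into a single random walk. Exploration pushes this walk upward by about $\kappa\sqrt t$, and safe actions are exploited only when it is near zero.

*Proof.* Let the expectations be zero, so that $L\ge0$. Put $m(t)=\sum_{g\ge1}m_g(t)$. Let $W(k)$ be the sum of the noise in the first $k$ risky exploitations, each term divided by its standard deviation. Beyond $m(T)$, continue $W$ with independent standard normal steps. The steps are martingale differences with conditional variance one and uniformly bounded fourth moments. By the martingale invariance principle (Hall and Heyde, 1980, Chapter 4), $W(\lfloor T\cdot\rfloor)/\sqrt T$ converges to a standard Brownian motion $B$. Define
$$Y_a(t)=V_a(m_a(t))+M_a(t),\qquad X(t)=\sum_{a\notin A_0}\frac{Y_a(t)}{\sigma_a}=W(m(t))+\sum_{a\notin A_0}\frac{M_a(t)}{\sigma_a}.$$

*Step 1: $X$ is almost non-negative.* An action is exploited only when its total payoff is non-negative. By (1),
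$$V_a(k)+M_a(t)\ge0\quad\text{for all }k<m_a(t).\tag{4}$$
Thus $-Y_a(t)$ is at most the absolute noise in the last exploitation of $a$, or in its initial sample if $m_a(t)=0$. Lemma 3(c) in the appendix gives $X(t)\ge-o_{\mathbb P}(\Lambda)$.

By Lemma 3(a), it follows that $\min_{k\le m(T)}W(k)\ge-O_{\mathbb P}(\Lambda)$. If $\theta\to0$, then $\Lambda=o(\sqrt T)$. Since $\min_{u\le\delta}B(u)<0$ almost surely for every $\delta>0$, we get $m(T)=o_{\mathbb P}(T)$. This proves (a).

In case (b), $\Lambda$ is of order $\sqrt T$, and Lemma 3(d) gives
$$X(t)=W(m(t))+\kappa\sqrt t+o_{\mathbb P}(\sqrt T).\tag{5}$$

*Step 2: $X(t)=o_{\mathbb P}(\sqrt T)$ at all times with $L(t)=0$.* Fix $\eta>2\zeta>0$, and use the blocks $I_j=\{t_{j-1},\dots,t_j\}$, $j\le J$, and the variables $e_a$ defined in the appendix. If $t\in I_j$ and $Y_a(t)>\eta\sqrt n$, then one of the following holds:

1. $e_a>\zeta\sqrt n$;
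2. $M_a(t_j)-M_a(t_{j-1})>\zeta\sqrt n$;
3. from the first step at which the walk $k\mapsto V_a(k)+M_a(t_j)$ is at most $2\zeta\sqrt n$, it exceeds $\eta\sqrt n$ before it is negative.

Indeed, if the first two fail, this walk has been at most $2\zeta\sqrt n$ by step $m_a(t)$. It exceeds $\eta\sqrt n$ at that step, and it is non-negative at all earlier steps by (4).

By Lemma 4, the first event holds for $o_{\mathbb P}(K)$ actions. By Lemma 3(d), the second holds for at most $O(K/(\zeta\sqrt J))+o_{\mathbb P}(K)$ actions. Given the exploration data, the third events are independent across actions. Each has probability at most $2\zeta/\eta+o(1)$, by the strong Markov property, Donsker's theorem and the gambler's ruin formula. So the third holds for at most $2\zeta K/\eta+o_{\mathbb P}(K)$ actions. These bounds hold simultaneously for the $J$ blocks. Letting $J\to\infty$ and then $\zeta\to0$,
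$$\max_t\,\big|\{a:Y_a(t)>\eta\sqrt n\}\big|=o_{\mathbb P}(K).$$
When $L(t)=0$, (1) gives $Y_a(t)\le2U_a^*$ for every $a$. By Lemma 3(a), the exceptional actions then contribute $o_{\mathbb P}(\Lambda)$ to $X(t)$. The others contribute at most $O(\eta\Lambda)$. As $\eta$ is arbitrary, this and Step 1 prove the claim.

*Step 3: the limit.* The safe share equals $Q+o_{\mathbb P}(1)$, where $Q=1-m(T)/T$. Writing $x^-=\max\{-x,0\}$, let
$$\psi_k=\min\Big\{1,\frac{(W(k)^-)^2}{\kappa^2T}\Big\}-\frac kT,\qquad0\le k\le T.$$
We claim that $Q=\max_k\psi_k+o_{\mathbb P}(1)$. If $k>m(T)$, then $\psi_k\le Q$. Otherwise $k=m(t)$ for some $t$, and Step 1 and (5) give
$$\psi_k\le\frac{t-m(t)}T+o_{\mathbb P}(1)\le Q+o_{\mathbb P}(1).$$
Now let $t+1$ be the last round in which a safe action is exploited. For this $t$, both inequalities are equalities up to $o_{\mathbb P}(1)$. The first is by Step 2, and the second holds because all later rounds are explorations or risky exploitations. If there is no such round, then $Q=o_{\mathbb P}(1)$ and $\psi_0=0$. This proves the claim. Hence the safe share converges in distribution to
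$$Z=\sup_{0\le u\le1}\Big(\min\big\{1,(B(u)^-/\kappa)^2\big\}-u\Big).$$

*Step 4: the law of $Z$.* For $z\in(0,1)$, we have $Z>z$ exactly when $-B(u)>\kappa\sqrt{z+u}$ for some $u<1-z$. By Brownian scaling and symmetry, $Z$ has the law of $1/(1+\tau)$, where
$$\tau=\inf\{u:B(u)>\kappa\sqrt{1+u}\}.$$
This time is finite by the law of the iterated logarithm. We compute its moments by the method of Shepp (1967). For $y>0$, the martingale $\exp(yB(u)-y^2(1+u)/2)$ is at most $e^{\kappa^2/2}$ up to time $\tau$. Optional stopping gives
$$\mathbb E\exp\big(\kappa y\sqrt{1+\tau}-y^2(1+\tau)/2\big)=e^{-y^2/2}.$$
Multiply by $y^{2p-1}$, integrate over $y>0$, and change variables to $y\sqrt{1+\tau}$ on the left. This gives the moment formula. For $p=1$, its numerator is $1$ and its denominator is $1+\kappa\Phi(\kappa)/\varphi(\kappa)$. ∎

## 5 Achieving risk-neutrality

The proof of Theorem 1 suggests a correction. A type is chosen in proportion to the deficit that its typical action accumulates, so we make this deficit nearly the same for all actions.

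**Definition 3 (Credited ε-Greedy).** For a *credit* $b>0$, Credited ε-Greedy exploits a maximizer of $\hat\mu_a(t)+b/N_a(t)$.

This adds $b$ once to each action's total payoff. It is a form of optimistic initialization (Sutton and Barto, 2018), whose regret without exploration is studied by Zhou, Li and Wang (2026). We show that a modest credit removes the dependence of shares on risk.

**Theorem 3.** *Let $b/\sqrt n\to\infty$ and $Kb/\sqrt T\to\infty$. Let $A^*$ be the set of actions of highest expectation, and suppose $\liminf|A^*|/K>0$. Suppose all other actions are worse by at least $\Delta$, where $\Delta T/(Kb)\to\infty$. Under Credited ε-Greedy, for any non-random sets $S\subseteq A$,*
$$\frac1T\sum_{a\in S}N_a(T)=\frac{|S\cap A^*|}{|A^*|}+o_{\mathbb P}(1).$$

There is no condition on $\theta$, so the same correction removes risk aversion on small menus and risk affinity on large ones. It also costs little. When $\theta\to\infty$, the ratio of $Kb/T$ to $\gamma$ may diverge arbitrarily slowly. By Theorem 1, $\gamma$ is the scale of the gaps that the uncorrected algorithm can distinguish.

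*Proof.* Let the highest expectation be zero, and let $L(t)$ now denote the highest credited statistic. By Doob's inequality, the total payoff of $A^*$ is $O_{\mathbb P}(\sqrt T)$, uniformly in time. Thus
$$L(t)\sum_{a\in A^*}N_a(t)\ge|A^*|\,b-O_{\mathbb P}(\sqrt T).$$
Fix $\delta\in(0,1)$. With high probability, $L(t)\ge x:=(1-\delta)|A^*|b/T$ for all $t\le T$.

On this event, consider the last exploitation of $a$, and call its noise $\xi_a$. The credited statistic of $a$ was at least $x$ just before, so (1) gives
$$(x-\mu_a)(m_a(T)-1)^+\le b+U_a^*+V_a(m_a(T))+|\xi_a|.$$
With $\xi_a=0$, this also holds if $a$ is never exploited. By Lemma 3(a)–(c), the right-hand sides sum to $|S|b+o_{\mathbb P}(Kb)$ over any non-random set $S$.

It follows that $A\setminus A^*$ is exploited at most $K+O_{\mathbb P}(Kb/\Delta)=o_{\mathbb P}(T)$ times. It also follows that a non-random set $S\subseteq A^*$ has share at most $|S|/((1-\delta)|A^*|)+o_{\mathbb P}(1)$. Apply this to $S$ and to $A^*\setminus S$, and let $\delta\to0$. ∎

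Our results concern shares of groups of actions under small exploration rates. They do not compare two individual actions whose shares both vanish, and they do not give the exact allocation at a rate bounded away from zero. Within this scope, they show that an audit of ε-Greedy on a few alternatives can find a bias opposite to the one it has on a full catalog.

## References

Bayati, M., Hamidi, N., Johari, R., Khosravi, K. (2020). The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. arXiv:2002.10121.

Denrell, J., March, J. G. (2001). Adaptation as information restriction: The hot stove effect. *Organization Science* 12.

Hall, P., Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Han, Q., Khamaru, K., Zhang, C.-H. (2024). UCB algorithms for multi-armed bandits: Precise regret and adaptive inference. Preprint.

Haupt, A., Narayanan, A. (2022). Risk preferences of learning algorithms. arXiv:2205.04619.

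Haupt, A., Narayanan, A. (2026). Algorithmic risk aversion and recommendation-mediated demand. Working paper.

Hills, T. T., Noguchi, T., Gibbert, M. (2013). Information overload or search-amplified risk? Set size and order effects on decisions from experience. *Psychonomic Bulletin & Review* 20.

Kalvit, A., Zeevi, A. (2021). A closer look at the worst-case behavior of multi-armed bandit algorithms. arXiv:2106.02126.

Li, Z., Fan, W., Hong, L. J. (2023). The (surprising) sample optimality of greedy procedures for large-scale ranking and selection. arXiv:2303.02951.

March, J. G. (1996). Learning to be risk averse. *Psychological Review* 103.

Noguchi, T., Hills, T. T. (2014). Context effects and risk amplification: Why more is risky. *Proceedings of the Annual Meeting of the Cognitive Science Society* 36.

Shepp, L. A. (1967). A first passage problem for the Wiener process. *Annals of Mathematical Statistics* 38.

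Smith, J. E., Winkler, R. L. (2006). The optimizer's curse: Skepticism and postdecision surprise in decision analysis. *Management Science* 52.

Sutton, R. S., Barto, A. G. (2018). *Reinforcement Learning: An Introduction*, 2nd ed. MIT Press.

Zhang, K. W., Janson, L., Murphy, S. A. (2020). Inference for batched bandits. arXiv:2002.03217.

Zhou, K., Li, M. L., Wang, K. (2026). The greedy advantage in finite-horizon bandits. arXiv:2607.29375.

## Appendix A Estimates for the noise

The following estimates hold whichever statistic is used in exploitation rounds.

**Lemma 3.**

*(a) Uniformly over sets $S\subseteq A$, $\sum_{a\in S}U_a^*\le\sqrt{|S|/K}\;O_{\mathbb P}(\Lambda)$.*

*(b) Select some exploitation rounds, deciding on each from the past, its action and the exploration data. The running sum of their noise is $O_{\mathbb P}(\sqrt T)$.*

*(c) The sum $R$ of the $K$ largest absolute noise terms among all $T+K$ samples is $o_{\mathbb P}(\Lambda)$.*

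*(d) If $K\to\infty$, then for every risky type $g$,*
$$\sum_{a\in A_g}M_a(t)=\Lambda\big(f_g\sigma_g\sqrt{v(t)}+o_{\mathbb P}(1)\big),$$
$$\sum_{a\in A_g}\max_{t\le u\le T}\big(U_a(u)-U_a(t)\big)\le\Lambda\big(f_g\sigma_g+o_{\mathbb P}(1)\big).$$

*Proof.* (a) The process $U_a$ has independent centered increments. Its increment in round $t$ has variance $\sigma_a^2\varepsilon_t/K$ and fourth moment $O(\varepsilon_t/K)$. By Doob's inequality, $\mathbb E[(U_a^*)^4]=O(n^2)$. Thus $\sum_a(U_a^*)^2=O_{\mathbb P}(Kn)$, and Cauchy–Schwarz applies.

(b) Given the exploration data, the sum is a martingale with variance at most $T\max_g\sigma_g^2$. Apply Doob's inequality.

(c) For bounded noise, $R=O(K)$. In the sub-Gaussian case, fix $\eta>0$ and write
$$R\le\eta K\sqrt n+\sum(|\xi|-\eta\sqrt n)^+,$$
where the sum runs over all noise terms $\xi$. For some $c>0$, its expectation is $O(Te^{-c\eta^2n})=o(K)$.

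(d) For $z\in[0,1]$ let $\tilde U_a(z)=U_a(\max\{t:v(t)\le z\})/\sqrt n$, so that $U_a(t)=\sqrt n\,\tilde U_a(v(t))$. For distinct $a,a'\in A_g$, the increments of $(\tilde U_a,\tilde U_{a'})$ are independent across rounds and have uncorrelated coordinates. Their fourth moments sum to $O(1/n)$. By the invariance principle, the pair converges to $\sigma_g$ times a pair of independent Brownian motions.

Let $\Psi$ be a measurable path functional that is Lipschitz in the supremum norm. By the fourth-moment bound in (a), $\Psi(\tilde U_a)$ has bounded variance and convergent mean, and its covariance with $\Psi(\tilde U_{a'})$ vanishes. Hence
$$\frac1{|A_g|}\sum_{a\in A_g}\Psi(\tilde U_a)\xrightarrow{\ \mathbb P\ }\mathbb E[\Psi(\sigma_gB)].$$
Apply this to the maximum over $[0,z]$, which has expectation $\sigma_g\sqrt{2z/\pi}$. Apply it also to the largest increase from time $z$, which has expectation $\sigma_g\sqrt{2(1-z)/\pi}$. This proves both statements on any finite grid of values of $z$. Finally, apply it to the modulus of continuity at scale $\delta$, whose Brownian expectation vanishes as $\delta\to0$. This makes the statements uniform in $z$. ∎

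## Appendix B Bounds on the number of samples

*Proof of Lemma 1.* For $a\in A_g$, let
$$D_a(u)=N_a(u)(\hat\mu_a(u)-x)=U_a(u)+V_a(m_a(u))-(x-\mu_g)N_a(u).$$
Under either hypothesis on $s$, $D_a(s)\le|U_a(0)|$. Let $r$ be the last round in $(s,t]$ that exploits $a$, and let $\xi_a$ be its noise. If $r\ge s+2$, then $D_a(r-1)\ge0$. Also $N_a(r-1)-N_a(s)\ge m_a(t)-m_a(s)-1$. Comparing $D_a(r-1)$ with $D_a(s)$ gives
$$
\begin{aligned}
(x-\mu_g)\big(m_a(t)-m_a(s)-1\big)\le{}&\max_{s\le u\le T}\big(U_a(u)-U_a(s)\big)\\
&+V_a(m_a(t))-V_a(m_a(s))+|\xi_a|+|U_a(0)|.
\end{aligned}
$$
This also holds if $r=s+1$, and, with $\xi_a=0$, if there is no such round. In those cases the left side is non-positive and the right side is non-negative. Sum over $a\in A_g$ and apply Lemma 3(b)–(d). ∎

For a fixed integer $J$, let $t_j$ be the first time with $v(t_j)\ge j/J$ for $0\le j<J$, and let $t_J=T$. The *blocks* are $I_j=\{t_{j-1},\dots,t_j\}$. Define
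$$e_a=\max_{0\le t\le T}\Big(M_a(t)+\min_{0\le k\le m_a(t)}V_a(k)\Big)^+ .$$
If $e_a$ is small, the exploitation noise of $a$ has at some point cancelled the largest gain that exploration has produced so far. The next lemma shows that this is typical.

**Lemma 4.** *Let $\liminf\theta>0$. Let $g$ be risky, with $\mu_g\ge-c\gamma$ and $\max_a\mu_a\le c\gamma$ for a constant $c$. Then $e_a/\sqrt n\to0$ in probability, uniformly over $a\in A_g$.*

*Proof.* Fix $\eta,C>0$ and $J$, and put $y=\eta/((C+2)\sqrt n)$. By (2), eventually all expectations are at most $y/2$, and $\mu_g\ge-y$.

We first show that, with high probability, every block contains a time with $L\le y$. Suppose that $L>y$ throughout $I_j$. Let $s$ be the last earlier time with $L(s)\le y$, or $0$ if there is none. By Lemma 1, the rounds in $(s,t_j]$ include at most $GK+O_{\mathbb P}(\Lambda/y)=O_{\mathbb P}(Kn)$ risky exploitations. They include at most one safe exploitation and $O_{\mathbb P}(Kn)$ explorations. But by Cauchy–Schwarz and Assumption 1,
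$$\frac{t_j-t_{j-1}}{Kn}\ge\frac{(Kn/J-1)^2}{Kn\sum_t\varepsilon_t^2}\to\infty .$$
So the supposition has vanishing probability.

Now fix $a\in A_g$ and consider three conditions:

1. $N_a(T)-m_a(T)\le2n$;
2. $|U_a(0)|\le\eta\sqrt n$, and $U_a$ varies by at most $\eta\sqrt n$ on each block;
3. $\min_{k\le Cn}V_a(k)\le-M_a(T)$.

The first holds with high probability by Chebyshev's inequality. By the invariance principles for $\tilde U_a$ and $V_a$, the lower limits of the probabilities of the other two tend to one as $J,C\to\infty$. It therefore suffices to show that $e_a\le4\eta\sqrt n$ when these conditions hold and every block contains a time with $L\le y$.

For $t\in I_1$, we have $M_a(t)\le2\eta\sqrt n$ and $V_a(0)=0$. Let $t\in I_j$ with $j\ge2$, and let $M_a(t)$ be attained in $I_i$ with $i\le j$. Choose $u\in I_{\min\{i,j-1\}}$ with $L(u)\le y$. Then $u\le t$ and $U_a(u)\ge M_a(t)-2\eta\sqrt n$.

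If $m_a(u)\ge Cn$, the third condition gives $\min_{k\le m_a(t)}V_a(k)\le-M_a(t)$. Otherwise $N_a(u)\le(C+2)n$, and (1) gives
$$V_a(m_a(u))\le-U_a(u)+2y(C+2)n\le-M_a(t)+4\eta\sqrt n .$$
In both cases the required bound holds at time $t$. ∎

*Proof of Lemma 2.* By Lemma 4, we can let $\eta\to0$ slowly enough along the sequence that $H_g=\{a\in A_g:e_a>\eta\sqrt n\}$ has size $o_{\mathbb P}(K)$. By Lemma 3(a), $\sum_{a\in H_g}U_a^*=o_{\mathbb P}(\Lambda)$.

Fix $J$ and $0\le j<J$. For $a\in A_g$, define
$$\beta_a=M_a(t_j)-\eta\sqrt n,\qquad\rho_a=\min\{k\ge0:V_a(k)\le-\beta_a\}.$$
The barrier $\beta_a$ depends only on the exploration data. Selecting the first $\rho_a$ exploitations of each $a$ in Lemma 3(b) gives
$$\sum_{a\in A_g}V_a\big(\min\{m_a(t),\rho_a\}\big)=O_{\mathbb P}(\sqrt T)=o_{\mathbb P}(\Lambda).\tag{6}$$

For $t\ge t_j$, let $H(t)=\{a\in A_g:m_a(t)<\rho_a\}$. The definition of $e_a$ implies $H(t)\subseteq H_g$. Each action outside $H(t)$ contributes at most $-\beta_a$ to (6). With Lemma 3(d), this gives
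$$\sum_{a\in H(t)}V_a(m_a(t))\ge\sum_{a\in A_g\setminus H(t)}\beta_a-o_{\mathbb P}(\Lambda)\ge\Lambda\big(f_g\sigma_g\sqrt{v(t_j)}-o_{\mathbb P}(1)\big).$$

If $L(t)\le x$, then (1) gives $V_a(m_a(t))\le(x-\mu_g)N_a(t)+U_a^*$. Therefore
$$(x-\mu_g)\sum_{a\in H_g}N_a(t)\ge\Lambda\big(f_g\sigma_g\sqrt{v(t_j)}-o_{\mathbb P}(1)\big).$$
This holds simultaneously for the $J$ values of $j$. For $t\in I_{j+1}$, eventually $\sqrt{v(t)}-\sqrt{v(t_j)}\le\sqrt{2/J}$. As $J$ is arbitrary, the lemma follows. ∎
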